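\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tr}{^{\rm T}}
\newcommand{\cB}{\overline{\mathbb B}}

\begin{document}

\title{An Elementary Proof of the Stability Criteria for Nonhomogeneous
Split Equality and Split Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By minimizing the norm of a residual plus a quadratic term, we give a short proof of the conditions of Huong, Xu, and Yen for the Lipschitz-likeness of the solution maps of nonhomogeneous split equality and split feasibility problems. Besides the definitions, only compactness and Fermat's rule are used. No coderivative criterion, variational principle, or subdifferential calculus is needed. The proof covers arbitrary closed constraint sets and arbitrary reference solutions, so the normal regularity assumption and the nonzero solution assumption of the original theorems are dropped. Two examples illustrate the added cases.
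\end{abstract}

\noindent\textbf{Keywords:} Nonhomogeneous split equality problem, nonhomogeneous split feasibility problem, Lipschitz-likeness, limiting normal cone, quadratic penalty, Fermat's rule.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 90C31.

\section{Introduction}

The \textit{split feasibility problem} of Censor and Elfving~\cite{CE94} asks for a point of one set whose image under a given matrix lies in another set. In the \textit{split equality problem} of Moudafi~\cite{Mou14}, one looks for a point in each of two sets such that their images under two given matrices agree. Adding a constant vector to the constraint produces the \textit{nonhomogeneous} versions of these problems. Algorithms for the nonhomogeneous split equality problem are due to Reich and Tuyen~\cite{RT22}.

The solution stability of the classical problems was studied by Huong, Xu, and Yen in~\cite{HXY1}. In~\cite[Theorems~3.1 and~4.1]{HXY2}, the same authors treated the nonhomogeneous problems with closed constraint sets that are normally regular at the reference points. They showed that a condition on normal cones is sufficient for the solution map to be Lipschitz-like, and that it is necessary if the reference solution is nonzero. Their proofs pass to a parametric generalized equation, compute a derivative and a coderivative, and invoke a theorem of Mordukhovich~\cite[Theorem~4.2(ii)]{Mor04}. Related linear constraint systems are analyzed in~\cite{HY16,YY23}. For split feasibility problems with moving convex sets, Uderzo~\cite{Ude26} has obtained sufficient conditions from convex subdifferential calculus and an error bound lemma that rests on Ekeland's principle.

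The theorems of~\cite{HXY2}, even without the two extra assumptions, can also be deduced from the general theory. One may combine the Mordukhovich criterion (see~\cite{Mor93} and~\cite[Theorem~9.40 and Example~9.44]{RW98}) with the stability of metrically regular systems under perturbations (see~\cite[Corollary~3.7]{GM17}). Such a deduction is brief, but it leaves the real difficulty, which is to produce a nearby solution of the perturbed problem, inside the quoted results. For instance, the simplified proof of the criterion by Nam and Lafferriere~\cite{NL13} estimates the singular subdifferential of a distance function and then appeals to two further characterization theorems.

The purpose of this paper is to prove the theorems of~\cite{HXY2} directly from the definitions. What we offer is the proof, not the criterion. For sufficiency, we minimize the norm of the residual plus a quadratic term over the constraint set. If the solution map is not Lipschitz-like, the minimizer is not a solution. The function is then differentiable at the minimizer, and Fermat's rule supplies the required normal vector. All the data vary at once in this argument, so no separate perturbation theorem is needed. For necessity, we move the right-hand side along a ray and estimate one inner product.

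The ingredients have a history. Proving regularity by contradiction, through the minimization of a perturbed residual, goes back to Ioffe~\cite{Iof79}, who used Ekeland's principle; a parametric argument of this kind is found in~\cite[Theorem~3.5]{GM17}. Using a smooth perturbation in place of Ekeland's nonsmooth one is the idea behind the principle of Borwein and Preiss~\cite{BP87}. Multipliers were obtained as limits of unit vectors coming from penalized problems by McShane~\cite{McS73}. Our necessity argument is the usual estimate for regular normals to the graph of a Lipschitz-like map (see~\cite{Mor93} and~\cite[Chapter~1]{Mor06}), written out for a linear equation. No result of these works is used in our proofs.

Section~\ref{sect_Prelim} contains the definitions and two immediate consequences of them. The main theorem, on split equality problems, is proved in Section~\ref{sect_NSEP}, and its counterpart for split feasibility problems is deduced in Section~\ref{sect_NSFP}. Examples and conclusions follow in Sections~\ref{sect_Ex} and~\ref{sect_Concl}.

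Vectors, including pairs $(x,y)$ of vectors, carry the Euclidean norm, and matrices carry the operator norm. The norm of a tuple of data is the sum of the norms of its components. We write $M\tr$ for the transpose of a matrix $M$, $M^{-1}(\Omega)$ for the set $\{u : Mu\in\Omega\}$, $I$ for the identity matrix, $\cB(u,\rho)$ for the closed ball of radius $\rho\ge0$ about $u$, and $\R_+$ for $[0,+\infty)$.

\section{Preliminaries}\label{sect_Prelim}

We use the terminology of~\cite{HXY2,Mor06}. Let $\Omega\subset\R^p$ and $v\in\Omega$. The \textit{regular normal cone} $\widehat N(v;\Omega)$ consists of the vectors $v^*\in\R^p$ satisfying
\begin{equation}\label{regular}
\langle v^*,u-v\rangle\le o(\|u-v\|)\quad\text{as } u\to v,\ u\in\Omega.
\end{equation}
The \textit{limiting normal cone} $N(v;\Omega)$ consists of the limits of all convergent sequences $v_k^*\in\widehat N(v_k;\Omega)$ with $v_k\in\Omega$ and $v_k\to v$. The set $\Omega$ is \textit{normally regular} at $v$ if the two cones coincide.

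A set-valued map $F$ between finite-dimensional spaces is \textit{Lipschitz-like}~\cite{Aub84} at $(\bar w,\bar u)$, where $\bar u\in F(\bar w)$, if there are a constant $\ell>0$ and open neighborhoods $U$ of $\bar w$ and $V$ of $\bar u$ such that
\begin{equation}\label{aubin}
F(w)\cap\cB\big(u,\ell\|w-w'\|\big)\neq\emptyset
\quad\text{for all } w,w'\in U \text{ and } u\in F(w')\cap V.
\end{equation}
This property is unaffected by a change of norms.

The following facts are standard. The first one is Fermat's rule.

\begin{lemma}\label{lemma_basic}
{\rm (i)} If $\varphi:\R^p\to\R$ attains its minimum over $\Omega$ at $v$ and is differentiable at $v$, then $-\nabla\varphi(v)\in\widehat N(v;\Omega)$.

{\rm (ii)} If $x\in\cC\subset\R^n$ and $y\in\cQ\subset\R^m$, then $N\big((x,y);\cC\times\cQ\big)=N(x;\cC)\times N(y;\cQ)$.
\end{lemma}

\begin{proof}
(i) For $u\in\Omega$ one has $0\le\varphi(u)-\varphi(v)=\langle\nabla\varphi(v),u-v\rangle+o(\|u-v\|)$.

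(ii) The formula holds for regular normal cones at every point of $\cC\times\cQ$. Indeed, fixing one of the two variables in~\eqref{regular} gives ``$\subset$'', and adding the inequalities~\eqref{regular} for $\cC$ and $\cQ$ gives ``$\supset$''. It remains to take limits.
\end{proof}

\section{Nonhomogeneous Split Equality Problems}\label{sect_NSEP}

Fix nonempty closed sets $\cC\subset\R^n$ and $\cQ\subset\R^m$. The \textit{nonhomogeneous split equality problem} (NSEP) with data $A\in\R^{l\times n}$, $B\in\R^{l\times m}$, and $c\in\R^l$ has the solution set
\begin{equation}\label{phi}
\Phi(A,B,c):=\{(x,y)\in\cC\times\cQ \,:\, Ax-By=c\}.
\end{equation}
The main theorem reads as follows.

\begin{theorem}\label{thm_NSEP}
For any $(\bar x,\bar y)\in\Phi(\bar A,\bar B,\bar c)$, the following properties are equivalent.
\begin{itemize}
\item[{\rm (a)}] One has the regularity condition
\begin{equation}\label{con_NSEP}
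\big(\bar A\tr\big)^{-1}\big(-N(\bar x;\cC)\big)\cap\big(\bar B\tr\big)^{-1}\big(N(\bar y;\cQ)\big)=\{0\}.
\end{equation}
\item[{\rm (b)}] The map $\Phi$ is Lipschitz-like at $\big((\bar A,\bar B,\bar c),(\bar x,\bar y)\big)$.
\item[{\rm (c)}] The map $c\mapsto\Phi(\bar A,\bar B,c)$ is Lipschitz-like at $\big(\bar c,(\bar x,\bar y)\big)$.
\end{itemize}
\end{theorem}

This contains~\cite[Theorem~3.1]{HXY2}. That theorem assumes $\cC$ and $\cQ$ to be normally regular at $\bar x$ and $\bar y$, and asserts that (a) implies (b), and that (b) implies (a) when $(\bar x,\bar y)\ne(0,0)$.

\medskip
To shorten the formulas, put $\Omega=\cC\times\cQ$ and $u=(x,y)$, and identify $(A,B,c)$ with $w=(M,c)$, where $M$ is the block matrix $[\,A\;\;{-B}\,]$. The symbols $\bar u$, $\bar M$, $\bar w$ refer to the reference point. Then
$$\Phi(w)=\{u\in\Omega\,:\,Mu=c\}.$$
Since $\bar M\tr z=(\bar A\tr z,-\bar B\tr z)$, Lemma~\ref{lemma_basic}(ii) shows that $\bar M\tr z\in N(\bar u;\Omega)$ exactly when $-z$ belongs to the left-hand side of~\eqref{con_NSEP}. So (a) means that
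\begin{equation}\label{con_M}
\bar M\tr z\in N(\bar u;\Omega)\ \Longrightarrow\ z=0.
\end{equation}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm_NSEP}}]
Obviously, (b) implies (c).

\smallskip
(\textit{Sufficiency}: (a) implies (b).) Suppose that (b) is false. Then, for each integer $k\ge1$, property~\eqref{aubin} fails for $\ell=k$ and the open balls of radius $1/k^2$ about $\bar w$ and $\bar u$. So these balls contain, respectively, data $w_k=(M_k,c_k)$, $w_k'=(M_k',c_k')$ and a point $u_k\in\Phi(w_k')$ with
\begin{equation}\label{empty}
\Phi(w_k)\cap\cB(u_k,\rho_k)=\emptyset,\quad\text{where } \rho_k:=k\|w_k-w_k'\|\le 2/k.
\end{equation}
In particular $u_k\notin\Phi(w_k)$, so both $\rho_k$ and $r_k:=\|c_k-M_ku_k\|$ are positive. From the identity $c_k-M_ku_k=(c_k-c_k')-(M_k-M_k')u_k$ we get
\begin{equation}\label{ratio}
\frac{r_k}{\rho_k}\le\frac{1+\|u_k\|}{k}\to0.
\end{equation}

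The function
$$\varphi_k(u):=\|c_k-M_ku\|+\frac{r_k}{\rho_k^2}\,\|u-u_k\|^2$$
is continuous and tends to $+\infty$ as $\|u\|\to\infty$. Hence it attains its minimum over the closed set $\Omega$ at some point $v_k$. The inequality $\varphi_k(v_k)\le\varphi_k(u_k)=r_k$ gives $\|v_k-u_k\|\le\rho_k$. Thus $v_k\to\bar u$ and, by~\eqref{empty}, $M_kv_k\ne c_k$. Therefore $\varphi_k$ is differentiable at $v_k$, and Lemma~\ref{lemma_basic}(i) yields
$$M_k\tr z_k-\frac{2r_k}{\rho_k^2}\,(v_k-u_k)\in\widehat N(v_k;\Omega),
\quad\text{where } z_k:=\frac{c_k-M_kv_k}{\|c_k-M_kv_k\|}.$$
The second term has norm at most $2r_k/\rho_k$, which tends to $0$ by~\eqref{ratio}. Along a subsequence, $z_k$ converges to a unit vector $z$. Since $M_k\to\bar M$, we obtain $\bar M\tr z\in N(\bar u;\Omega)$. So~\eqref{con_M} is false.

\smallskip
(\textit{Necessity}: (c) implies (a).) Let $\ell,U,V$ be as in~\eqref{aubin} for the map $\Phi(\bar M,\cdot)$, and let $\bar M\tr z\in N(\bar u;\Omega)$. Take any $v\in\Omega\cap V$ with $\bar Mv\in U$ and any $v^*\in\widehat N(v;\Omega)$. Since $v\in\Phi(\bar M,\bar Mv)$, for every small $t>0$ there is a point $u_t\in\Phi(\bar M,\bar Mv+tz)$ with $\|u_t-v\|\le\ell t\|z\|$. As $\bar M(u_t-v)=tz$, it follows from~\eqref{regular} that
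$$t\|z\|^2=\langle\bar M\tr z-v^*,u_t-v\rangle+\langle v^*,u_t-v\rangle
\le \ell t\|z\|\,\|\bar M\tr z-v^*\|+o(t).$$
Dividing by $t$ and letting $t\downarrow0$ gives $\|z\|^2\le\ell\|z\|\,\|\bar M\tr z-v^*\|$. By the definition of $N(\bar u;\Omega)$, the pair $(v,v^*)$ can be taken arbitrarily close to $(\bar u,\bar M\tr z)$. Hence $z=0$, which proves~\eqref{con_M}.
\end{proof}

The assumption $\bar u\ne0$ has a role only when $c$ is not allowed to move.

\begin{remark}\label{rem_hom}
Let $\cC$ and $\cQ$ be convex, so that $N(\bar u;\Omega)$ is the normal cone of convex analysis, and let $\bar c=0$. By Theorem~\ref{thm_NSEP}, condition~\eqref{con_NSEP} makes the homogeneous solution map $\Phi(\cdot,0)$ Lipschitz-like at $(\bar M,\bar u)$. Conversely, suppose that this map is Lipschitz-like there, and let $\bar M\tr z\in N(\bar u;\Omega)$. There are points $u_t\in\Phi(\bar M-tz\bar u\tr,0)$ tending to $\bar u$ as $t\downarrow0$, and
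$$0\ge\langle\bar M\tr z,u_t-\bar u\rangle=t\,\langle\bar u,u_t\rangle\,\|z\|^2.$$
If $\bar u\ne0$, this forces $z=0$. We have thus also recovered~\cite[Theorem~3.1]{HXY1}.
\end{remark}

\section{Nonhomogeneous Split Feasibility Problems}\label{sect_NSFP}

Again, let $\cC\subset\R^n$ and $\cQ\subset\R^m$ be nonempty and closed. The \textit{nonhomogeneous split feasibility problem} (NSFP) with data $A\in\R^{m\times n}$ and $b\in\R^m$ has the solution set
\begin{equation}\label{psi}
\Psi(A,b):=\{x\in\cC\,:\,Ax+b\in\cQ\}.
\end{equation}
The next statement contains~\cite[Theorem~4.1]{HXY2}, where normal regularity is assumed and the necessity part requires $\bar x\ne0$.

\begin{theorem}\label{thm_NSFP}
Let $\bar x\in\Psi(\bar A,\bar b)$. The map $\Psi$ is Lipschitz-like at $\big((\bar A,\bar b),\bar x\big)$ if and only if
\begin{equation}\label{con_NSFP}
\big(\bar A\tr\big)^{-1}\big(-N(\bar x;\cC)\big)\cap N(\bar A\bar x+\bar b;\cQ)=\{0\}.
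\end{equation}
\end{theorem}

Because property (c) of Theorem~\ref{thm_NSEP} keeps the matrices fixed, both implications follow from that theorem. Take $l=m$ and $\bar y=\bar A\bar x+\bar b$, and observe that
\begin{equation}\label{link}
\Phi(A,I,-b)=\{(x,Ax+b)\,:\,x\in\Psi(A,b)\}.
\end{equation}
For $\bar B=I$ and $\bar c=-\bar b$, condition~\eqref{con_NSEP} is exactly~\eqref{con_NSFP}.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm_NSFP}}]
(\textit{Sufficiency}) Under~\eqref{con_NSFP}, property (b) of Theorem~\ref{thm_NSEP} holds with some constant $\ell$. Let $(A,b)$ and $(A',b')$ be near $(\bar A,\bar b)$, and let $x'\in\Psi(A',b')$ be near $\bar x$. The point $(x',A'x'+b')$ belongs to $\Phi(A',I,-b')$ and is near $(\bar x,\bar y)$. So it lies within the distance $\ell\|(A,b)-(A',b')\|$ of some $(x,y)\in\Phi(A,I,-b)$. Then $x\in\Psi(A,b)$ by~\eqref{link}, and $\|x-x'\|\le\ell\|(A,b)-(A',b')\|$.

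\smallskip
(\textit{Necessity}) Let $\Psi$ be Lipschitz-like at $\big((\bar A,\bar b),\bar x\big)$ with constant $\ell$. Let $b$ and $b'$ be near $\bar b$, and let $(x',y')\in\Phi(\bar A,I,-b')$ be near $(\bar x,\bar y)$. By~\eqref{link}, $x'\in\Psi(\bar A,b')$ and $y'=\bar Ax'+b'$. Choose $x\in\Psi(\bar A,b)$ with $\|x-x'\|\le\ell\|b-b'\|$. The point $(x,\bar Ax+b)$ of $\Phi(\bar A,I,-b)$ lies within the distance $(\ell+\ell\|\bar A\|+1)\|b-b'\|$ of $(x',y')$. Thus property (c) of Theorem~\ref{thm_NSEP} holds, and~\eqref{con_NSFP} follows.
\end{proof}

\section{Illustrative Examples}\label{sect_Ex}

In both examples, $\cQ=\R_+$ and the reference solution is zero. In the first one, the set $\cC$ is also not normally regular.

\begin{ex}
Consider (NSFP) with $\cC=\{x\in\R^2: x_1x_2=0\}$, $\bar A=(a_1\;\;a_2)$, $\bar b=0$, and $\bar x=0$. At a nonzero point of one coordinate axis, the regular normal cone to $\cC$ is the other axis, while $\widehat N(0;\cC)=\{0\}$. Hence $N(0;\cC)=\cC$. Since $N(0;\cQ)=-\R_+$, Theorem~\ref{thm_NSFP} shows that $\Psi$ is Lipschitz-like at $\big((\bar A,0),0\big)$ if and only if $a_1a_2\ne0$.

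For $\bar A=(1\;\;0)$, the instability can be seen directly. If $s>0$, the point $(0,s)\in\Psi(\bar A,0)$ is at a distance at least $s$ from $\Psi(\bar A,-s^2)=[s^2,+\infty)\times\{0\}$, although the data differ only by $s^2$. Here~\eqref{con_NSFP} would hold with $\widehat N$ in place of $N$. So the limiting cones cannot be replaced by the regular ones.
\end{ex}

\begin{ex}
Following~\cite[Example~3.4]{HXY1}, take $n=m=l=1$, $\cC=-\R_+$, $\bar A=\bar B=1$, $\bar c=0$, and $(\bar x,\bar y)=(0,0)$. The left-hand side of~\eqref{con_NSEP} is $-\R_+$. By Theorem~\ref{thm_NSEP}, the solution map of (NSEP) is not Lipschitz-like at the reference point. Indeed, $\Phi(1,1,c)=\emptyset$ for all $c>0$. On the other hand, $\Phi(A,B,0)=\{(0,0)\}$ for all $A,B>0$, so the homogeneous solution map is Lipschitz-like there. Thus the assumption $\bar u\ne0$, which is superfluous in Theorem~\ref{thm_NSEP}, is needed in Remark~\ref{rem_hom}.
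\end{ex}

\section{Conclusions}\label{sect_Concl}

The stability criterion of~\cite{HXY2} for nonhomogeneous split equality problems follows from one penalized minimization and one inner product estimate. The criterion for nonhomogeneous split feasibility problems is then obtained by taking $B=I$. The choice of the function $\varphi_k$ is what makes nonsmooth calculus unnecessary. Its first term is not squared, so the multiplier $z_k$ has norm one and cannot vanish in the limit. Its second term is squared, so $\varphi_k$ is differentiable at every point of $\cC\times\cQ$ that is not a solution. The argument uses no property of the constraint sets other than closedness. It does rely on finite dimensionality, both for the existence of the minimizers and for the convergence of the multipliers.

\end{document}
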